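# Node-Private Estimation of Dense Graphons at the Optimal Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the optimal accuracy of node-private graphon estimation can be reached efficiently. For $n$ nodes, $k$ blocks and pure privacy level $\varepsilon$, the known estimators with privacy cost near $k^2/(n\varepsilon)$ take time exponential in $n$ or in $k$. For dense networks, we attain this cost, up to logarithmic factors, in time $n^{O(1)}$ with an exponent independent of $k$. A matching lower bound shows that the minimax rate over $k$-block graphons is $\min\{1,\sqrt{k/n}+k^2/(n\varepsilon)\}$, up to logarithmic factors. Our method treats the protected node as arbitrarily missing data and rests on a new algorithmic stability bound for scores built from the singular value decomposition.

## 1 Introduction

### 1.1 Problem set up

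Let $A\in[0,1]^{n\times n}$ be the adjacency matrix of a weighted, undirected network. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. A graphon or symmetric matrix is *$k$-block* if its index set splits into at most $k$ classes, of arbitrary sizes, so that it is constant on each product of two classes.

**Assumption 1 (Graphon model).** There are i.i.d. $\xi_1,\dots,\xi_n\sim\mathrm{Uniform}(0,1)$ such that, given them, the entries $A_{ij}$, $i<j$, are independent with means $W(\xi_i,\xi_j)$. The diagonal of $A$ is zero.

Node labels carry no information, so the loss is
$$\delta_2^2(W,W'):=\inf_{\nu}\iint\{W(x,y)-W'(x',y')\}^2\,d\nu(x,x')\,d\nu(y,y'),$$
where $\nu$ ranges over couplings of the two underlying probability spaces. This is the usual graphon distance, and $\delta_2$ satisfies the triangle inequality (Janson, 2013). An $n\times n$ matrix is regarded as a kernel on $[n]$ with the uniform distribution $u$.

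An algorithm is *$\varepsilon$-private* for a pair of inputs if every output event has probabilities within a factor $e^\varepsilon$ under the two. It is *$\varepsilon$-node-private* if this holds for all pairs of matrices that differ only in the row and column of one node. Privacy must hold whether or not Assumption 1 does.

**Definition 1.1 (The Efficient Private Graphon Estimation Problem).** Find an $\varepsilon$-node-private estimator that attains the minimax risk of such estimators over $k$-block graphons, up to logarithmic factors, in time polynomial in both $n$ and $k$.

Throughout, $n\ge3$, $1\le k\le n$ and $1/n\le\varepsilon\le1$. The letters $c,C$ denote positive absolute constants, and $\tilde O(\cdot)$ hides a factor $C(\log n)^C$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Running times are in real arithmetic, with the SVD, convex quadratic programming and sampling from standard distributions treated as polynomial-time primitives.

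### 1.2 Private estimation in the classical setting

We use three standard facts (Dwork and Roth, 2014). Privacy levels add under adaptive composition. They also add along a chain of inputs. Finally, a vector that moves by at most $\Delta$ in $\ell_1$ becomes $\varepsilon_0$-private when independent Laplace noise of scale $\Delta/\varepsilon_0$ is added to its entries.

The other classical tool is the exponential mechanism (McSherry and Talwar, 2007), which draws a parameter with density decreasing exponentially in a score. It is efficient when the score is convex.

**Lemma 1.1 (Convex exponential mechanism; Bassily et al., 2014).** *Let $\mathcal K\subset\mathbb R^N$ be a public convex body, and let $0<\varepsilon_0\le1$. Let $S$ be a convex score on $\mathcal K$ whose value at every point changes by at most $\Delta$ between neighboring inputs. There is an $\varepsilon_0$-private mechanism $\mathrm{EM}(S,\mathcal K)$ whose output $y\in\mathcal K$ satisfies*
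$$\mathbb E S(y)\le\min_{\mathcal K}S+CN\Delta/\varepsilon_0 .$$
*Given oracles for $S$ and $\mathcal K$, its running time is polynomial in $N$, $1/\varepsilon_0$, the Lipschitz constant of $S/\Delta$, the diameter of $\mathcal K$, and the inverse radius of a given ball inside $\mathcal K$.*

### 1.3 The network setting

A block model has about $k^2$ parameters, and one node changes the least-squares score by $O(1/n)$. This suggests a privacy cost of $k^2/(n\varepsilon)$. Two obstacles prevent a direct use of Lemma 1.1.

The first is *label symmetry*. The least-squares score is invariant under all $k!$ relabelings of the blocks, so it is far from convex. The second is *the absence of individual records*. Embedding the nodes in Euclidean space turns the task into clustering, but rewiring one node then moves every embedded point. The privacy guarantees of ordinary clustering algorithms no longer apply.

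### 1.4 Related work

Borgs, Chayes and Smith (2015) introduced node-private graphon estimation. Borgs, Chayes, Smith and Zadik (2018) sharpened their analysis. For dense graphons with $k$ equal blocks, the resulting risk is $O(\sqrt{k/n}+k^2\log n/(n\varepsilon))$, and the running time is exponential in $n$. The first term is the non-private minimax rate (Klopp et al., 2017). The 2018 paper left open whether the second term is necessary.

Sealfon and Ullman (2019) gave an efficient method for $k=1$. The closest work is Chen et al. (2024), who obtained the rate above in time $n^{\mathrm{poly}(k)}$ using sum-of-squares relaxations. Because of label symmetry, they expected exponential dependence on $k$ to be inherent in sampling from their mechanism. They also proved that a small constant error requires $n\ge ck^2/\varepsilon$. Klopp and Zadik (2026) and Marchis et al. (2026) study the different task of releasing node labels, with $\varepsilon$ growing in $n$.

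Our starting point is the treatment of missing entries by Shao and Zhang (2023), who build on Ndiaye (2022). They bound the change of a matrix score over *all* ways of filling in the missing entries. Our initialization adapts dimension reduction and the search for heavy grid cells from private clustering (Balcan et al., 2017; Ghazi et al., 2020; Chaturvedi et al., 2021).

### 1.5 Our contributions

First, we construct a random spectral embedding whose scores change by $\tilde O(1/n)$ when one node is rewired. This holds for every input matrix, with no eigenvalue gap (Theorem 3.1).

Second, we use it to obtain the privacy cost $\tilde O(k^2/(n\varepsilon))$ in polynomial time, together with an oracle inequality for arbitrary matrices (Theorem 3.2). To our knowledge, no polynomial-time estimator was known to reach this rate for growing $k$.

Third, we prove that this cost is necessary at every error level when block sizes are unrestricted (Theorem 3.3). Together, these results solve the problem in Definition 1.1.

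## 2 Understanding the problem

### 2.1 Node privacy versus arbitrary missingness

Declare the row and column of one node missing. Node privacy asks that all completions of the matrix yield nearly the same output distribution. The sensitivity of a score is therefore an algorithmic stability bound in the sense of Shao and Zhang (2023), for this missing pattern.

Privacy allows one extra freedom. Randomness that is never released may be coupled between two completions in any way we like.

**Lemma 2.1.** *Consider an algorithm, defined on all of $[0,1]^{n\times n}$, that draws a hidden object $X$ from its input and then runs a procedure on $X$. Suppose that whenever two inputs differ in one row only, or in one column only, their hidden objects can be coupled so that the procedure is almost surely $\varepsilon/2$-private for the pair $(X,X')$. Then the algorithm is $\varepsilon$-node-private.*

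Indeed, integrate the privacy inequality over the coupling, and change first the row and then the column.

### 2.2 Two types of stability

One may ask for stability of the *fitted values* or of the *score*. One node can move $A/n$ by order $n^{-1/2}$ in Frobenius norm. An argument based only on that bound would pay $k^2/(\varepsilon\sqrt n)$ for $k^2$ parameters.

We bound the score directly. Our scores depend on a change of the embedding only through inner products with matrices that have bounded rows and small operator norm. We show that the change consists of one exceptional row and a matrix of small nuclear norm. The two descriptions are dual, and they give inner products of order $1/n$.

## 3 Our method and theoretical justifications

### 3.1 General framework: a hidden spectral embedding

Write $M:=A/n=U\Sigma V^\top$, with singular values $1\ge\sigma_1\ge\sigma_2\ge\cdots$, and set $\sigma_s=0$ for $s>n$. Let $J:=\lceil\log_2n\rceil$ and $\Lambda:=\{1,1/2,\dots,2^{-J}\}$. Fix a smooth $h:\mathbb R\to[0,1]$ that vanishes outside $(1/2,2)$ and satisfies $\sum_{j\in\mathbb Z}h(2^jt)^2=1$ for $t>0$. For $\lambda\in\Lambda$, define
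$$f_\lambda(\sigma):=\sqrt{\lambda\sigma}\,h(\sigma/\lambda),\qquad \mu:=\frac1k\sum_{s=k+1}^{2k}\sigma_s^2,\qquad g_\lambda:=\min\{1,(2-8\mu/\lambda^2)_+\}.$$
The filter $f_\lambda$ selects singular values of order $\lambda$, and the gate $g_\lambda$ controls the rank. If $g_\lambda>0$, then $\sigma_{2k}^2\le\mu<\lambda^2/4$, so
$$f_\lambda(\sigma_s)=0\quad\text{for all }s\ge2k. \tag{1}$$

Let $m_0:=\lceil C_0J^3\rceil$ for a large constant $C_0$. Let $D$ be the smallest of $2m_0,4m_0,8m_0,\dots$ that is at least $4k$. Then $D=\tilde O(k)$ and $\log_2(D/m_0)\le J$. Draw independent Haar orthogonal matrices $O_\lambda\in\mathbb R^{D\times D}$, and set
$$\begin{pmatrix}L_\lambda\\R_\lambda\end{pmatrix}:=\sqrt n\,\Big[g_\lambda\begin{pmatrix}U\\V\end{pmatrix}f_\lambda(\Sigma)\Big]_D\,O_\lambda . \tag{2}$$
Here $[\cdot]_D$ deletes or appends zero columns so that $D$ columns remain.

We call the $\ell:=2(J+1)$ matrices $L_\lambda,R_\lambda$ *panels*, and call $\lambda$ their *scale*. For $m\in\{m_0,2m_0,\dots,D\}$, form $X^m\in\mathbb R^{n\times\ell m}$ by concatenating the first $m$ columns of every panel and multiplying by $\sqrt{D/m}$. Its $i$th row is $x_i^m$. None of these matrices is released.

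For a probability vector $w$, and matrices whose rows are indexed like $w$, write $\langle Y,Z\rangle_w:=\sum_iw_i\langle y_i,z_i\rangle$. The associated norm is $\|\cdot\|_w$.

**Definition 3.1 (Admissible matrices).** Let $\kappa_m:=2\sqrt{D/m}$. The set $\mathcal C_m(w)$ consists of the matrices with $\ell$ panels of width $m$ in which every panel $Z$ of scale $\lambda$ satisfies
$$\max_i\|z_i\|\le\kappa_m,\qquad\|\mathrm{diag}(w)^{1/2}Z\|_{\rm op}\le\lambda\kappa_m .$$

This set is convex, is symmetric about the origin, and does not depend on $A$.

**Theorem 3.1 (Algorithmic stability bound).** *For every $A\in[0,1]^{n\times n}$, we have $X^m\in\mathcal C_m(u)$. If $A$ and $A'$ differ in one row only, or in one column only, their embeddings can be coupled so that, almost surely and for all $m$,*
$$\sup_{Z\in\mathcal C_m(u)}\big|\langle X^m-X'^m,Z\rangle_u\big|\le\tau_m:=\frac{C_1\ell D}{mn}, \tag{3}$$
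*where $C_1$ is an absolute constant.*

We call two admissible embeddings *close* if they satisfy (3).

The embedding also retains the block structure. For symmetric $A$ and a $k$-block matrix $Q\in[0,1]^{n\times n}$, put
$$\mathcal E:=n^{-2}\sum_{s=1}^k\sigma_s(A-Q)^2,\qquad \hat A:=\sum_{\lambda\in\Lambda}\lambda^{-1}L_\lambda R_\lambda^\top .$$
The *$k$-means cost* of a set of points is their smallest mean squared distance to a set of $k$ centers.

**Lemma 3.1.** *We have $n^{-2}\|\hat A-Q\|_F^2\le C(\mathcal E+k/n^2)$. With probability at least $1-n^{-2}$,*
$$\Big|\|x_i^m-x_{i'}^m\|^2-\|x_i^D-x_{i'}^D\|^2\Big|\le\frac1{2J}\|x_i^D-x_{i'}^D\|^2\quad\text{for all }i,i',m. \tag{4}$$
*On this event, the rows of $X^{m_0}$ have $k$-means cost at most $96\,\mathcal E$.*

### 3.2 Polynomial-time algorithms

We summarize the embedding by centers $\theta_1,\dots,\theta_K$, stored as the rows of $\Theta$, and a probability vector $\pi$. Let $\mathcal T(\pi)$ be the set of couplings $\Gamma\in\mathbb R^{n\times K}$ of $u$ and $\pi$. The transport cost is
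$$c_m(\Gamma,\Theta):=\sum_{i,a}\Gamma_{ia}\|x_i^m-\theta_a\|^2 .$$
The two algorithms below make a fixed number $N_0=O(\log^2n)$ of calls to Laplace and exponential mechanisms. Each call uses the level $\varepsilon_0:=\varepsilon/(2N_0)$.

#### 3.2.1 Algorithm 1: Soft thresholding + Shifted grids

We start at the lowest dimension. Abbreviate $p:=\ell m_0$, $\kappa:=\kappa_{m_0}$, $\tau:=\tau_{m_0}$ and $x_i:=x_i^{m_0}\in[-\kappa,\kappa]^p$. Let $\lambda_j$ be the scale of coordinate $j$. Let $s_r(t):=\mathrm{sign}(t)(|t|-r)_+$, applied coordinatewise.

For a width $r$, a shift $\zeta\in[0,1]^p$, and a *cell* $z\in\mathbb Z^p$ with $\|z\|_\infty\le\kappa/r+2$, define
$$w_z(x):=\mathbb P\big(\lfloor s_r(x)/r+\zeta+\upsilon\rfloor=z\big),\qquad \upsilon\sim\mathrm{Uniform}[0,1/p]^p .$$
These weights sum to one over $z$. The *center* of $z$ is the point of least norm in the box
$$\{y\in[-\kappa,\kappa]^p:\ y/r+\zeta-z\in[-1/p,1]^p\},$$
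or the origin if the box is empty.

> **Algorithm 1.** *Input:* $X^{m_0}$. *Output:* $\Theta^{m_0}$ and $\pi$.
>
> 1. For each $r\in\{\kappa,\kappa/2,\dots\}$ with $r\ge1/n$, draw $3J$ independent uniform shifts. For each shift, add Laplace noise of scale $4p^2\tau/(r^2\varepsilon_0)$ to every $H_z:=n^{-1}\sum_iw_z(x_i)$. Retain the $42k$ cells with the largest noisy values, or all cells if there are fewer. Let $\Theta^{m_0}$ list the origin and the centers of all retained cells.
> 2. Let $\mathcal P$ be the set of probability vectors $\pi$ with $\sum_a\pi_a\theta_{aj}^2\le\lambda_j^2\kappa^2$ for every $j$. With $\Delta=(2p+2)\tau$, draw $\pi$ from $\mathrm{EM}(S,\mathcal P)$, where $S(\pi):=\min_{\Gamma\in\mathcal T(\pi)}c_{m_0}(\Gamma,\Theta^{m_0})$.

**Lemma 3.2.** *Algorithm 1 runs in expected polynomial time, and each of its calls is $\varepsilon_0$-private for close embeddings. It returns $K=O(k\log^2n)$ centers with $\Theta^{m_0}\in p\,\mathcal C_{m_0}(\pi)$. If the $x_i$ have $k$-means cost $v$, then with probability $1-O(n^{-2})$ over Step 1, the expectation of $S(\pi)$ over Step 2 is $\tilde O(v+k^2/(n\varepsilon))$.*

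#### 3.2.2 Algorithm 2: Optimal transport + Algorithmic stability + Dimension doubling

We now keep $\pi$ fixed and lift the centers to full dimension. Let $b_m(\Gamma)$ be the matrix of barycenters, whose row $a$ is $\pi_a^{-1}\sum_i\Gamma_{ia}x_i^m$, or zero if $\pi_a=0$.

> **Algorithm 2.** *Input:* $A,k,\varepsilon$. *Output:* a graphon $\hat W$.
>
> 1. Draw the embedding (2) and run Algorithm 1.
> 2. For $m=m_0,2m_0,\dots,D/2$, with $\Delta=(2p+4)\tau_m$, draw $\Theta^{2m}$ from $\mathrm{EM}(S_m,\mathcal C_{2m}(\pi))$, where
> $$S_m(\Theta):=\min_{\Gamma\in\mathcal T(\pi)}\big\{c_m(\Gamma,\Theta^m)+\|\Theta-b_{2m}(\Gamma)\|_\pi^2\big\}.$$
> 3. Let $\tilde L_\lambda,\tilde R_\lambda$ be the panels of $\Theta^D$. Symmetrize $B:=\sum_\lambda\lambda^{-1}\tilde L_\lambda\tilde R_\lambda^\top$ and clip its entries to $[0,1]$. Return the graphon with these block values and block sizes $\pi$.

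**Remark 3.1 (Why we double).** The old centers name the clusters, which removes the label symmetry and makes $S_m$ convex. The price is a sensitivity of $\tilde O(k/(mn))$. Each step releases only $\tilde O(km)$ numbers, so the product is $\tilde O(k^2/n)$ at every step. The same calculation for a single jump from $m_0$ to $D$ loses a factor $k$.

**Theorem 3.2.** *Algorithm 2 is $\varepsilon$-node-private and runs in expected time $n^{O(1)}$, with an absolute exponent. For every symmetric $A\in[0,1]^{n\times n}$ and every $k$-block $Q\in[0,1]^{n\times n}$,*
$$\mathbb E\,\delta_2^2(\hat W,Q)\le\tilde O\Big(\frac1{n^2}\sum_{s=1}^k\sigma_s(A-Q)^2+\frac{k^2}{n\varepsilon}\Big).$$

**Corollary 3.1.** *Under Assumption 1,*
$$\mathbb E\,\delta_2^2(\hat W,W)\le C\sqrt{\frac kn}+\tilde O\Big(\inf_{W_k}\|W-W_k\|_2^2+\frac{k^2}{n\varepsilon}\Big),$$
*where $W_k$ ranges over $k$-block graphons. If $W$ is $\alpha$-Hölder with $0<\alpha\le1$ and Hölder constant $O(1)$, the choice $k=\lceil(n\varepsilon)^{1/(2\alpha+2)}\rceil$ gives risk $\tilde O((n\varepsilon)^{-\alpha/(\alpha+1)})$.*

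For $k$-block graphons, the estimator is thus consistent up to $k=\sqrt{n\varepsilon}/(\log n)^C$. It attains the non-private minimax rate within a constant factor up to $k=(n\varepsilon^2)^{1/3}/(\log n)^C$.

### 3.3 Fundamental limit

**Theorem 3.3.** *Let $k\ge2$, and let the entries in Assumption 1 be Bernoulli. Every $\varepsilon$-node-private estimator, whatever its running time, satisfies*
$$\sup_{W\ k\text{-block}}\mathbb E\,\delta_2^2(\hat W,W)\ge c\min\Big\{1,\ \sqrt{\frac kn}+\frac{k^2}{n\varepsilon}\Big\}.$$

Corollary 3.1 matches this bound up to logarithmic factors. The proof is a packing argument in the style of Hardt and Talwar (2010) and Chen et al. (2024), with all the information placed on a small set of nodes.

## 4 Discussion

In dense networks, requiring polynomial time costs at most logarithmic factors in the accuracy of node-private estimation. We have not optimized those factors or the exponent of the running time, and we make no claim of practical speed.

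Two questions remain. First, Borgs et al. (2018) and Chen et al. (2024) also treat sparse networks, with edge probabilities $\rho W$. Rescaling Theorem 3.2 inflates our privacy term by $\rho^{-2}$, so we do not recover their rate when $\rho$ is polynomially small. Second, Theorem 3.3 uses blocks of unequal sizes. For equal sizes, the lower bound of Chen et al. (2024) shows that our consistency threshold is sharp up to logarithms, but we do not claim that the rate is.

## Supplemental Material: Proofs

### S.1 Proof of Lemma 1.1

We include the short argument to fix the form of the bound. With $\beta=\varepsilon_0/(4\Delta)$, the density proportional to $e^{-\beta S}$ on $\mathcal K$ is $\varepsilon_0/2$-private. In the stated time, one can sample from a density that is everywhere within a factor $e^{\varepsilon_0/4}$ of it (Bassily et al., 2014; see also Mangoubi and Vishnoi, 2022, Section 2). The result is $\varepsilon_0$-private.

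The accuracy bound is of the type proved by Kalai and Vempala (2006). Translate so that $\min S=S(0)=0$, and let $I(\beta)=\int_{\mathcal K}e^{-\beta S}$. For $0<t<1$ we have $t\mathcal K\subset\mathcal K$ and $S(ty)\le tS(y)$, so $I(\beta/t)\ge t^NI(\beta)$. Thus $\beta^NI(\beta)$ is nondecreasing. Differentiating its logarithm gives $\mathbb ES\le N/\beta$ under the exact density. Approximate sampling costs a constant factor. ∎

### S.2 Proof of Theorem 3.1

**Admissibility.** We have $f_\lambda(\sigma)\le\sqrt2\min\{\lambda,\sigma\}$. The rows of $U\Sigma$ and $V\Sigma$ have the same norms as the rows and columns of $M$, which are at most $n^{-1/2}$. Hence every panel in (2) has row norms at most $\sqrt2$ and operator norm at most $\lambda\sqrt{2n}$. Deleting columns and rescaling gives $X^m\in\mathcal C_m(u)$.

**A perturbation inequality.** If $F$ is smooth and compactly supported, and $G,G'$ are symmetric, then
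$$\|F(G)-F(G')\|_*\le C_F\|G-G'\|_* . \tag{5}$$
This classical bound follows from Fourier inversion and $\|e^{itG}-e^{itG'}\|_*\le|t|\,\|G-G'\|_*$, which in turn follows from Duhamel's formula.

**The filters.** Transposition exchanges $U$ and $V$, so we may assume that $M$ and $M'$ differ only in row $i$. Let $M_0$ be their common submatrix without that row, and let $G_0=M_0^\top M_0$. Then
$$G:=M^\top M=G_0+vv^\top,\qquad\|v\|^2\le1/n,$$
and likewise for $G'$.

Fix $\lambda$. For $t>0$ put
$$\phi(t)=f_\lambda(\sqrt t),\qquad\psi(t)=\phi(t)/\sqrt t,\qquad\chi(t)=(t+\lambda^2)\psi(t),$$
and extend all three by zero. They equal $\lambda$, $1$ and $\lambda^2$ times fixed smooth compactly supported functions of $t/\lambda^2$, respectively. Define
$$E:=\begin{pmatrix}U\\V\end{pmatrix}f_\lambda(\Sigma)V^\top=\begin{pmatrix}M\psi(G)\\\phi(G)\end{pmatrix}.$$
By (5), $\|\phi(G)-\phi(G_0)\|_*\le C/(n\lambda)$. For the upper half, use the identity
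$$(G_0+\lambda^2I)\{\psi(G)-\psi(G_0)\}=\chi(G)-\chi(G_0)-vv^\top\psi(G).$$
The right side has nuclear norm at most $C/n$, by (5) and $|\psi|\le\sqrt2$. Since $\|M_0(G_0+\lambda^2I)^{-1}\|_{\rm op}\le1/(2\lambda)$, we obtain
$$\|M_0\{\psi(G)-\psi(G_0)\}\|_*\le C/(n\lambda).$$
The same bounds hold for $G'$. Writing $\circ$ for deletion of row $i$ of the upper half, we conclude that $\|(E-E')^\circ\|_*\le C/(n\lambda)$.

**The gates.** Lidskii's inequality gives $\sum_s|\sigma_s^2-\sigma_s'^2|\le\|G-G'\|_*\le2/n$. Therefore $|g_\lambda-g'_\lambda|\le16/(nk\lambda^2)$.

Assume $g_\lambda\ge g'_\lambda$, by symmetry. If $g_\lambda>0$, then $E$ has rank below $2k$ by (1), and $\|E\|_{\rm op}\le2\lambda$. From $g_\lambda E-g'_\lambda E'=(g_\lambda-g'_\lambda)E+g'_\lambda(E-E')$ we get
$$\|(g_\lambda E-g'_\lambda E')^\circ\|_*\le C/(n\lambda). \tag{6}$$
If $g_\lambda=0$, then (6) is trivial.

**The coupling.** The row spaces of $g_\lambda E$ and $g'_\lambda E'$ together span at most $4k\le D$ dimensions. Choose $\Xi\in\mathbb R^{n\times D}$ such that $\Xi\Xi^\top$ is the orthogonal projection onto that span. With a common Haar matrix $O_\lambda$, consider
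$$\sqrt n\,g_\lambda E\,\Xi\, O_\lambda\qquad\text{and}\qquad\sqrt n\,g'_\lambda E'\,\Xi\, O_\lambda .$$
These have the laws (2) for $A$ and $A'$. Indeed, two matrices $Y$ with $D$ columns and the same $YY^\top$ differ by a right orthogonal factor, which $O_\lambda$ absorbs. Use this coupling independently for each $\lambda$.

Now take $Z\in\mathcal C_m(u)$ and one panel of scale $\lambda$. Row $i$ contributes at most $2\kappa_m^2/n$ to the inner product in (3). By (6) and the duality of the nuclear and operator norms, the other rows contribute at most
$$\frac1n\cdot\frac{C\kappa_m\sqrt n}{n\lambda}\cdot\lambda\kappa_m\sqrt n=\frac{C\kappa_m^2}{n}.$$
Summing over the $\ell$ panels proves (3). ∎

### S.3 Proof of Lemma 3.1

Let $N=Q/n$, which has rank at most $k$. Let $M_*$ be the SVD of $M$ truncated at rank $2k$. Expanding $\|M-M_*\|_F^2\le\|M-N\|_F^2$ gives
$$\|M_*-N\|_F^2\le2\langle M-N,M_*-N\rangle\le2\sqrt{3\mathcal E}\,\|M_*-N\|_F ,$$
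because $M_*-N$ has rank at most $3k$. So $\|M_*-N\|_F^2\le12\mathcal E$. Also, Weyl's inequality $\sigma_{k+s}\le\sigma_s(M-N)$ gives $k\mu\le\mathcal E$.

We have $\hat A/n=U\,\mathrm{diag}(t_s\sigma_s)V^\top$, where $t_s=\sum_\lambda g_\lambda^2h(\sigma_s/\lambda)^2\in[0,1]$. By (1), $t_s=0$ for $s\ge2k$. If $\sigma_s^2\ge\max\{32\mu,n^{-2}\}$, then every dyadic $\lambda$ with $h(\sigma_s/\lambda)\ne0$ lies in $\Lambda$ and satisfies $\lambda^2\ge8\mu$, so $t_s=1$. Hence
$$\|\hat A/n-M_*\|_F^2\le2k(32\mu+n^{-2})\le64\mathcal E+2k/n^2 .$$
This proves the first claim.

A random projection to $m$ of $D$ dimensions, rescaled by $\sqrt{D/m}$, preserves a given squared length within a factor $1\pm\gamma$ with probability at least $1-2e^{-m\gamma^2/12}$, for $0<\gamma<1$ (Dasgupta and Gupta, 2003). Take $\gamma=1/(2J)$. A union bound over pairs, panels and dimensions proves (4) when $C_0$ is large.

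Let $\Pi$ project onto the vectors that are constant on the classes of $Q$, so that $\Pi N=N\Pi=N$. The sum $\sum_\lambda g_\lambda^2f_\lambda(\sigma_s)^2$ is at most $2\sigma_s^2$, and it vanishes for $s\ge2k$. Therefore
$$\|(I-\Pi)X^D\|_u^2\le2\|(I-\Pi)M_*\|_F^2+2\|M_*(I-\Pi)\|_F^2\le48\mathcal E .$$
The left side is a within-class variance, and so is a nonnegative combination of pairwise squared distances. By (4), it at most doubles when $X^{m_0}$ replaces $X^D$. ∎

### S.4 Stability of transport costs

Let $\Gamma$ couple $w$ and $w'$, and let $Z\in\mathcal C_m(w')$. The *average of $Z$ along $\Gamma$* has rows $w_i^{-1}\sum_a\Gamma_{ia}z_a$, or zero if $w_i=0$. It belongs to $\mathcal C_m(w)$. To see this, apply Jensen's inequality in each panel to $z\mapsto\|z\|$ and to $z\mapsto\langle z,v\rangle^2$. In particular, $b_m(\Gamma)\in\mathcal C_m(\pi)$.

Fix close embeddings and $\Gamma\in\mathcal T(\pi)$. Let $\Theta\in t\,\mathcal C_m(\pi)$, and let $\bar\Theta\in t\,\mathcal C_m(u)$ be its average along $\Gamma$. By (3),
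$$|c_m(\Gamma,\Theta)-c'_m(\Gamma,\Theta)|=|\langle X^m-X'^m,\ X^m+X'^m-2\bar\Theta\rangle_u|\le(2+2t)\tau_m . \tag{7}$$
Next let $\Theta\in\mathcal C_m(\pi)$, and write $b,b'$ for the two barycenter matrices. Let $Z\in4\mathcal C_m(u)$ be the average of $b+b'-2\Theta$ along $\Gamma$. Then
$$\big|\|\Theta-b\|_\pi^2-\|\Theta-b'\|_\pi^2\big|=|\langle b-b',b+b'-2\Theta\rangle_\pi|=|\langle X^m-X'^m,Z\rangle_u|\le4\tau_m . \tag{8}$$
The set $\mathcal T(\pi)$ does not depend on the embedding, so these bounds survive minimization over $\Gamma$.

### S.5 Proof of Lemma 3.2

**Privacy.** Fix a coordinate $j$. Consider the matrix whose only nonzero column is column $j$, with entries $\mathrm{sign}(x_{ij}-x'_{ij})(|x_{ij}|+|x'_{ij}|)/2$. It is admissible, so (3) gives
$$n^{-1}\sum_i|x_{ij}-x'_{ij}|\,(|x_{ij}|+|x'_{ij}|)\le2\tau .$$
The function $s_r$ is 1-Lipschitz and vanishes on $[-r,r]$. Hence $|s_r(t)-s_r(t')|\le|t-t'|(|t|+|t'|)/r$. Comparing two translated uniform distributions gives
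$$\sum_z|w_z(x)-w_z(x')|\le2p\,\|s_r(x)-s_r(x')\|_1/r .$$
Together these yield $\|H-H'\|_1\le4p^2\tau/r^2$, as Step 1 requires.

For $\pi\in\mathcal P$, each column of $\Theta^{m_0}$, padded with zeros, lies in $\mathcal C_{m_0}(\pi)$. Thus $\Theta^{m_0}\in p\,\mathcal C_{m_0}(\pi)$, and (7) gives the sensitivity used in Step 2.

**Running time.** There are $O(\log n)$ widths, so $K=O(k\log^2n)$. Over the random shift, a point has positive weight in $(1+1/p)^p\le e$ cells on average. We list these cells and add their noise explicitly. Among the remaining cells, only the $42k$ largest noise values matter. We draw them directly as order statistics and place them at distinct, uniformly chosen empty cells.

The score in Step 2 is the value of a linear program with $\pi$ on the right side of its constraints, so it is convex. It is $4p\kappa^2$-Lipschitz in $\ell_1$. Use the masses of the centers other than the origin as coordinates. Then $\mathcal P$ contains the simplex in which those masses sum to at most $4^{-J}$, and so it contains an explicit ball of radius $n^{-O(1)}$. Lemma 1.1 therefore runs in polynomial time.

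**Accuracy.** Fix $k$ optimal centers, and let $d_i$ be the distance from $x_i$ to the nearest one. Thus $n^{-1}\sum_id_i^2=v$. For a given width and shift, call a cell *relevant* if it gives positive weight to some point within distance $r/p$ of an optimal center.

For points this near to one center, each coordinate of $s_r(x)/r+\upsilon$ lies in a fixed interval of length $3/p$. The expected number of relevant cells is therefore at most $k(1+3/p)^p\le21k$. By Markov's inequality, a shift has at most $42k$ relevant cells with probability at least $1/2$. With probability $1-O(n^{-2})$, every width has such a shift.

The logarithm of the number of cells is $\tilde O(1)$. So with probability $1-n^{-2}$, every noise variable at width $r$ has absolute value at most $\omega/r^2$, simultaneously for all $r$, where
$$\omega=\tilde O(\tau/\varepsilon)=\tilde O(k/(n\varepsilon)).$$

Work on these two events. For a shift with at most $42k$ relevant cells, the retained cells have total weight at least that of the relevant cells minus $84k\omega/r^2$. Let $q_r$ be the fraction of points with zero weight in all retained cells of width $r$. It follows that
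$$q_r\le n^{-1}\#\{i:d_i>r/p\}+84k\omega/r^2 .$$

Assign $x_i$ to a retained cell in which it has positive weight, using the smallest possible width $r_i$. If there is none, assign it to the origin and set $r_i=2\kappa$. The assigned center $\theta$ satisfies
$$|\theta_j|\le|x_{ij}|\ \text{ for all }j,\qquad\|x_i-\theta\|_\infty\le3r_i . \tag{9}$$
For the origin this is clear. Otherwise $s_{r_i}(x_i)$ lies in the cell's box, whose sides have length at most $2r_i$, and the center minimizes every coordinate's absolute value over that box.

By the first part of (9) and admissibility of $X^{m_0}$, the masses of this assignment lie in $\mathcal P$. A point with $r_i=2r$ is counted in $q_r$, and the smallest width is at most $2/n$. So the cost of the assignment is at most
$$9p\Big(\frac4{n^2}+\sum_r4r^2q_r\Big)\le9p\Big(\frac4{n^2}+\frac{16}3p^2v+Ck\omega\log n\Big)=\tilde O\Big(v+\frac{k^2}{n\varepsilon}\Big).$$
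By Lemma 1.1, Step 2 adds at most $CKp\tau/\varepsilon_0=\tilde O(k^2/(n\varepsilon))$ in expectation. ∎

### S.6 Proof of Theorem 3.2

**Privacy and running time.** For every outcome of the earlier steps, $\Theta^m\in p\,\mathcal C_m(\pi)$. By (7) and (8), $S_m$ changes by at most $(2+2p)\tau_m+4\tau_{2m}=(2p+4)\tau_m$ between close embeddings.

Both $c_m(\Gamma,\Theta^m)$ and $b_{2m}(\Gamma)$ are linear in $\Gamma$. The objective defining $S_m$ is therefore jointly convex in $(\Gamma,\Theta)$. So $S_m$ is convex and is evaluated by a convex quadratic program. Its Lipschitz constant and the diameter of $\mathcal C_{2m}(\pi)$ are $n^{O(1)}$, and that set contains the Frobenius ball of radius $2^{-J}$ about the origin. Lemma 1.1 applies in polynomial time.

By composition, the whole procedure is $\varepsilon/2$-private for close embeddings. Theorem 3.1 and Lemma 2.1 give node privacy.

**Transport cost.** Condition on an embedding satisfying (4) and on a good outcome of Step 1 of Algorithm 1. The excluded events contribute $O(n^{-2})$ to the risk, since $\delta_2\le1$. Let
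$$a_m:=\min_{\Gamma\in\mathcal T(\pi)}c_m(\Gamma,\Theta^m).$$
Lemmas 3.1 and 3.2 give $\mathbb Ea_{m_0}=\tilde O(\mathcal E+k^2/(n\varepsilon))$.

For every $\Gamma$ and $\Theta$, we have $c_m(\Gamma,\Theta)=V_m(\Gamma)+\|\Theta-b_m(\Gamma)\|_\pi^2$, where
$$V_m(\Gamma):=\sum_{a:\pi_a>0}\frac1{2\pi_a}\sum_{i,i'}\Gamma_{ia}\Gamma_{i'a}\|x_i^m-x_{i'}^m\|^2 .$$
By (4), $V_{2m}(\Gamma)\le(1+2/J)V_m(\Gamma)$ for all $\Gamma$ simultaneously. Taking the coupling that attains $S_m(\Theta^{2m})$ yields
$$a_{2m}\le(1+2/J)\,S_m(\Theta^{2m}).$$
Barycenter matrices are admissible, so $\min S_m=a_m$. The domain has dimension $2K\ell m$, and Lemma 1.1 gives
$$\mathbb ES_m(\Theta^{2m})\le\mathbb Ea_m+CK\ell m\,p\,\tau_m/\varepsilon_0=\mathbb Ea_m+\tilde O(k^2/(n\varepsilon)).$$
There are at most $J$ doublings, and $(1+2/J)^J\le e^2$. Hence
$$\mathbb Ea_D=\tilde O(\mathcal E+k^2/(n\varepsilon)). \tag{10}$$

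**Reconstruction.** Let $\Gamma$ attain $a_D$. Regard the rows of $L_\lambda,R_\lambda,\tilde L_\lambda,\tilde R_\lambda$ as random vectors on the probability space $([n]\times[K],\Gamma)$. Since $\kappa_D=2$, each such vector $Y$ satisfies $\mathbb E_\Gamma\langle Y,v\rangle^2\le4\lambda^2\|v\|^2$ for all $v$. The decomposition $LR^\top-\tilde L\tilde R^\top=(L-\tilde L)R^\top+\tilde L(R-\tilde R)^\top$ then gives
$$\|L_\lambda R_\lambda^\top-\tilde L_\lambda\tilde R_\lambda^\top\|_{L^2(\Gamma\otimes\Gamma)}\le2\lambda\big(\|L_\lambda-\tilde L_\lambda\|_{L^2(\Gamma)}+\|R_\lambda-\tilde R_\lambda\|_{L^2(\Gamma)}\big).$$
Divide by $\lambda$, sum, and apply Cauchy–Schwarz to get $\|\hat A-B\|_{L^2(\Gamma\otimes\Gamma)}\le2\sqrt{\ell a_D}$. Symmetrizing and clipping cannot increase the distance to $Q$ under this coupling. Thus
$$\delta_2(\hat W,Q)\le2\sqrt{\ell a_D}+\|\hat A-Q\|_F/n .$$
Now (10) and Lemma 3.1 finish the proof. ∎

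### S.7 Proof of Corollary 3.1

Fix $W_k$ and put $Q_{ij}=W_k(\xi_i,\xi_j)$. Let $P_{ij}=W(\xi_i,\xi_j)$ for $i\ne j$, and let $P_{ii}=Q_{ii}$. Then
$$n^2\mathcal E\le2\|P-Q\|_F^2+2k\|A-P\|_{\rm op}^2 .$$
Given the $\xi_i$, the entries of $A-P$ above the diagonal are independent, centered and bounded, and its diagonal is bounded. The standard norm bound for such matrices gives $\mathbb E\|A-P\|_{\rm op}^2\le Cn$. So $\mathbb E\mathcal E\le2\|W-W_k\|_2^2+Ck/n$.

A maximal coupling of the empirical and true class frequencies shows that $\delta_2^2(Q,W_k)$ is at most their $\ell_1$ distance. That distance has mean at most $\sqrt{k/n}$. Theorem 3.2 and the triangle inequality prove the first claim.

In the Hölder case, let $W_k$ average $W$ over a grid of $k$ equal intervals, so that $\|W-W_k\|_\infty\le Ck^{-\alpha}$. Couple $x\in((i-1)/n,i/n]$ to the node with the $i$th smallest latent position $\xi_{(i)}$. Since $\mathbb E(\xi_{(i)}-x)^2\le C/n$, we get $\mathbb E\delta_2^2(Q,W)\le C(k^{-2\alpha}+n^{-\alpha})$. Theorem 3.2 with the stated $k$ gives the second claim. ∎

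### S.8 Proof of Theorem 3.3

For $2\le k\le n$, every estimator has worst-case risk at least $c\sqrt{k/n}$ over $k$-block graphons (Klopp et al., 2017, Proposition 3.4). It remains to prove the bound $c\min\{1,k^2/(n\varepsilon)\}$.

**A separated family.** Let $q=\lfloor k/2\rfloor$ and $0<\eta\le1/4$. Take $q$ *light* classes of mass $\eta/q$ and $q$ *heavy* classes of mass $(1-\eta)/q$. For $H\in\{0,1\}^{q\times q}$, let $W_H$ equal $(1+H_{ab})/2$ between light class $a$ and heavy class $b$, and zero elsewhere.

Choose matrices greedily so that any two differ in at least $q^2/4$ entries under all row and column permutations. By Hoeffding's inequality, each choice excludes at most a fraction $(q!)^2e^{-q^2/8}$ of all matrices. For $q$ above a large absolute constant, we obtain $N\ge e^{q^2/16}$ matrices.

Take two of them, $H$ and $H'$, and any coupling of their classes. Let $t\le\eta$ be the mass sent from light to heavy classes. The heavy-to-heavy mass is $1-\eta-t\ge1/2$. Pairing these two parts shows that the squared distance under the coupling is at least $t/8$.

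For a second bound, add mass $t$ to each of the light-to-light and heavy-to-heavy parts, so that they become $\eta/q$ and $(1-\eta)/q$ times doubly stochastic matrices. The mass on which $H$ and $H'$ disagree is bilinear in these two matrices. By Birkhoff's theorem it is at least $\eta(1-\eta)/4\ge3\eta/16$. Removing the added mass loses at most $t$. Therefore
$$\delta_2^2(W_H,W_{H'})\ge\min_{t\ge0}\max\Big\{\frac t8,\ \frac14\Big(\frac{3\eta}{16}-t\Big)\Big\}=\frac\eta{64}.$$

For bounded $q$, use instead the $N=9$ graphons with constant light-to-heavy value in $\{0,1/8,\dots,1\}$. Their $L^2$ norms differ by at least $\sqrt\eta/8$, which gives the same separation. In both cases, $\log(N/4)\ge ck^2$.

**Packing.** Set $\eta=\min\{1/4,\ \log(N/4)/(4n\varepsilon)\}$. Suppose the risk is at most $\eta/1024$ throughout the family. The open $\delta_2$-balls of radius $\sqrt\eta/16$ about its members are disjoint.

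By Markov's inequality, the estimator lands in the correct ball with probability at least $3/4$. Also, with probability at least $1/2$, there are at most $2n\eta$ light nodes. Both events occur with probability at least $1/4$. Removing the edges at the light nodes leaves the empty graph. Hence, on the empty graph, the estimator lands in each of the $N$ balls with probability at least $e^{-2n\eta\varepsilon}/4$.

This forces $2n\eta\varepsilon\ge\log(N/4)$, contradicting the choice of $\eta$. So the risk exceeds $\eta/1024\ge c\min\{1,k^2/(n\varepsilon)\}$ for some member of the family. ∎
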